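# Holes without Isotropy: Relations of Isotropy Three Have Every Finite Homotopy Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of attributes in a relation is *isotropic* if it can be released in any order, with no member inferable before its release. Erdmann showed that a $k$-dimensional hole in a Dowker complex provides $(k+2)!$ informative attribute release sequences. An isotropic set of $k+2$ attributes provides the same number. We ask whether a hole, a sphere, or any other homotopy type forces a large isotropic set.

None does. Every nonempty finite simplicial complex is homotopy equivalent to the Dowker complex of a finite relation whose isotropic sets have at most three attributes. Equivalently, it is homotopy equivalent to the proper part of a finite lattice of breadth at most three. Three is best possible, although two suffices to realize the integral homology. A hole does retain one benefit of isotropy: a suitable randomized release leaves each attribute inferable after $i$ steps with probability at most $i/(k+2)$.

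## 1 Introduction

An individual who wishes to delay identification may control which attributes she reveals, yet not the order in which an observer learns them. She then needs a set of attributes that is informative in every order.

Erdmann [6] calls such a set isotropic. He characterizes isotropy by a sphere in a restricted link, and proves that homology creates as many release sequences as a sphere would. His experiments compare homology with counts of isotropic sets. He also cautions that the sequences provided by homology need not be reorderings of one set. These observations suggest a question:

> Which homotopy types force a relation to contain a large isotropic set?

The relevant background includes the following:

- **Holes force size.** Homology in dimension $k$ forces a lattice to have at least $2^{k+2}$ elements [14] and $(k+2)!$ maximal chains [6, Theorem 26]. Those are the counts for a Boolean lattice. Applications to strategies appear in [6, 7].

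- **Comatchings.** The size of a largest isotropic set is the *comatching number* of Pohoata, Yang, and Zhang. They construct set systems with comatching number at most $2d$ whose nerves are not $(3d-1)$-Leray [15, Proposition 4.2]. This is the closest earlier result we know.

- **Nonpositive curvature.** Relations without isotropic triples lead to the quadric complexes of Hoda [8, 9] and the hereditary modular graphs of Bandelt [1]. In related simplicial settings, forbidding short cycles still permits high-dimensional homology [3, 10].

- **Prescribed homology.** Kan and Thurston showed that every connected complex has the homology of an aspherical space [11]. Maunder [13] and Leary [12] prove this by replacing simplices with acyclic pieces. They build those pieces from products, which would increase isotropy with the dimension.

This report answers the question with the optimal constant. The main step is a construction of acyclic pieces without products.

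## 2 Outline

**Main Narrative:**

- **3:** The isotropy number, with a toy example.
- **4:** The realization theorems and their meaning for privacy.
- **5:** A randomized substitute for isotropy.
- **6:** Open questions.

**Appendices:**

- **A, B:** Notation and gluing tools for posets.
- **C:** Replacing simplices by acyclic tiles.
- **D:** Construction of the tiles.
- **E, F:** Proofs of the results of Sections 4 and 5.

## 3 Isotropy in Relations

Let $R$ be a relation on $X\times Y$, with $X$ a finite set of individuals and $Y$ a finite set of attributes. The simplices of the Dowker complex $\Phi_R$ are the sets of attributes held by some one individual. The dual complex $\Psi_R$, on $X$, has the same homotopy type.

For $\gamma\subseteq Y$, the *closure* $\operatorname{cl}(\gamma)$ consists of the attributes common to all individuals who have $\gamma$. These attributes are *inferable* from $\gamma$. A sequence $y_1,\dots,y_n$ is an *informative attribute release sequence* (iars) if $y_i\notin\operatorname{cl}(\{y_1,\dots,y_{i-1}\})$ for every $i$.

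**Definition 1 (Isotropy Number).** A nonempty set of attributes is *isotropic* if each of its orderings is an iars. We write $\operatorname{iso}(R)$ for the largest size of an isotropic set, or $0$ if there is none.

Closure is monotone, and any attribute may be released last. So $\gamma$ is isotropic exactly when, for each $y\in\gamma$, some individual has $\gamma\setminus\{y\}$ but lacks $y$.

### A Toy Example

$$
\begin{array}{c|ccc}
R_3&\mathtt a&\mathtt b&\mathtt c\\\hline
1&\bullet&\bullet&\\
2&&\bullet&\bullet\\
3&\bullet&&\bullet
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
R_4&\mathtt a&\mathtt b&\mathtt c&\mathtt d\\\hline
1&\bullet&\bullet&&\\
2&&\bullet&\bullet&\\
3&&&\bullet&\bullet\\
4&\bullet&&&\bullet
\end{array}
$$

Both Dowker complexes are circles, and $\mathtt a,\mathtt b,\mathtt c$ is an iars in both relations. In $R_3$ every reordering is also informative. In $R_4$ the order $\mathtt a,\mathtt c,\mathtt b$ is not, and $\operatorname{iso}(R_4)=2$.

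Here subdivision lowered the isotropy number. Subdivision cannot help much in higher dimensions. In the facet–vertex relation of a triangulated $k$-sphere, each facet is an isotropic set of size $k+1$.

## 4 Holes Do Not Force Isotropy

**Theorem 2 (Every Homotopy Type).** *For every nonempty finite simplicial complex $K$, there is a finite relation $R$ with $\Phi_R\simeq K$ and $\operatorname{iso}(R)\le3$.*

**Theorem 3 (Every Homology).** *For every nonempty finite simplicial complex $K$, there is a finite relation $R$ with $\operatorname{iso}(R)\le2$ and a continuous map $\Phi_R\to K$ inducing isomorphisms on all integral homology groups.*

The next lemma translates known results [1, 8]. It shows that Theorem 2 is optimal for every simply connected $K$ that is not contractible.

**Lemma 4 (Two Is Not Enough).** *If $\operatorname{iso}(R)\le2$ and $\Phi_R$ is simply connected, then $\Phi_R$ is contractible.*

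**Corollary 5 (Spheres Can Be Fragile).** *For every $k\ge0$, there is a relation with a uniquely identifiable individual $x$ such that:*

*(a) The link of $x$ is homotopy equivalent to $\mathbb S^k$. Hence at least $(k+2)!$ iars of length at least $k+2$ identify $x$.*

*(b) Every set of attributes that identifies $x$ has a subset of size at most three that identifies $x$.*

**Interpretation:** The individual can defer identification for a long time, but only by controlling the order of release. Each of her identifying sequences can be rearranged to identify her within three steps.

**Idea of the proofs:** We need acyclic fillings of homology spheres that create no isotropic triples. A reflection construction makes a sphere bound, but creates unwanted homology. Filling that homology in the same way creates more of it.

We end this regress by counting. A reflection construction with $v$ mirrors and $d+1$ choices at each mirror makes at least $d^{\,v}$ spheres bound, yet has size only $O(d^{\,v-1})$. For large $d$, it therefore supplies enough spheres to cancel its own unwanted homology, with one to spare. This yields Theorem 3. Coning off the resulting homology spheres then attaches arbitrary cells, and all the cones together raise the isotropy number by at most one.

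## 5 Holes Support Randomized Release

Releasing the attributes of $R_3$ in a uniformly random order exposes each one after $i$ steps with probability $i/3$. Every hole offers such a guarantee, even without isotropy.

**Theorem 6 (Randomized Release).** *Suppose $\widetilde H_k(\Phi_R;\mathbb Z)\neq0$, with $k\ge0$. Then there is a random iars $y_1,\dots,y_{k+2}$ such that, for every $y\in Y$ and $1\le i\le k+2$,*
$$\Pr\big[\,y\in\operatorname{cl}(\{y_1,\dots,y_i\})\,\big]\le \frac{i}{k+2}.$$

**Comment:** When $\Phi_R$ is the boundary of a simplex on $k+2$ attributes, averaging over $y$ shows that the bound cannot be improved.

## 6 Future Thoughts

Our relations are enormous. It would be useful to know the least size of a relation with $\Phi_R\simeq\mathbb S^k$ and $\operatorname{iso}(R)=3$. One may also ask whether the spheres that arise as strategy complexes [6, 7] can have bounded isotropy. By Theorem 2, any obstruction must use more than their homotopy type.

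## A Preliminaries

All posets are finite and all homology is integral. A poset $P$ has the topology of its order complex $\Delta(P)$, and its *length* is the dimension of that complex. An *ideal* is a downward closed subset and a *filter* is an upward closed subset. We write $\mathfrak F(K)$ for the face poset of a complex $K$. A *unit chain* is a simplicial chain with all coefficients in $\{0,\pm1\}$.

Two elements of a poset are *compatible* if they have a common upper bound. We use the following condition:

**(J)** Whenever $a,b\le u,v$, there is an element $w$ with $a,b\le w\le u,v$.

Equivalently, compatible elements have a join, so that adjoining a top and a bottom produces a lattice.

An *$m$-crown* consists of elements $a_1,\dots,a_m,u_1,\dots,u_m$ with $a_i\le u_j$ exactly when $i\ne j$. The *breadth* of a lattice is the largest $m$ for which it has an $m$-crown.

**Definition 7 (Narrow).** A poset is *narrow* if it satisfies (J) and has no $3$-crown.

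Narrowness is preserved by reversing the order, passing to an ideal, forming disjoint unions, and adjoining a top or a bottom.

**Lemma 8 (Posets as Relations).** *Suppose $P$ satisfies (J). Let $R$ be the relation on $P\times P$ in which $u$ has attribute $a$ when $a\le u$. Then $\Phi_R\simeq P$. Moreover, $R$ has an isotropic set of size $m$ exactly when $P$ has an $m$-crown.*

*Proof.* The complex $\Phi_R$ is the nerve of the cover of $P$ by principal filters. By (J), each nonempty intersection of these has a least element, so the Nerve Theorem applies [2, Theorem 10.6]. The second assertion is the criterion following Definition 1. ∎

## B Basic Tools

The next definition is an analogue of $3$-convexity in [10].

**Definition 9 (Shielded).** An ideal $Z$ of $P$ is *shielded* if, for each $x\in P\setminus Z$, the elements of $Z$ compatible with $x$ (if any) have a common upper bound in $Z$.

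**Lemma 10 (Shielded Ideals).** *Let $P$ be narrow.*

*(a) A shielded ideal contains the join of any two of its elements that are compatible in $P$.*

*(b) If $Z'$ is shielded in $Z$ and $Z$ is shielded in $P$, then $Z'$ is shielded in $P$.*

*(c) If $c$ is a maximal element, then $P_{<c}$ is shielded in $P\setminus\{c\}$.*

*Proof.* (a) Suppose $a,b\in Z$ but $a\vee b\notin Z$. Both are compatible with $a\vee b$, so they have an upper bound in $Z$. Since $Z$ is an ideal, this is a contradiction.

(b) For $x\in Z\setminus Z'$, use that compatibility within $Z$ agrees with compatibility in $P$, by (a). For $x\notin Z$, the elements of $Z'$ compatible with $x$ lie below some $z\in Z$. Either $z\in Z'$, or the previous case applies to $z$.

(c) Let $x\not\le c$, and let $a,b<c$ be compatible with $x$. The elements $a,b,x$ and $b\vee x,\ a\vee x,\ c$ do not form a crown. So $a\le b\vee x$ or $b\le a\vee x$. The elements $a\vee x$ are therefore totally ordered as $a$ varies. Let $u$ be the largest. The join of all these $a$ lies below both $u$ and $c$. It differs from $c$, since $c$ is maximal and $u\neq c$. ∎

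Let $Z$ be an ideal of $P$ and let $f:Z\to Q$ be order-preserving. We write $P\cup_fQ$ for the disjoint union of $P$ and $Q$ with the additional relations
$$z<q\qquad\text{whenever } z\in Z \text{ and } f(z)\le q.$$
Define $r:Z\cup Q\to Q$ to be $f$ on $Z$ and the identity on $Q$. It is order-preserving and $r\ge\mathrm{id}$, so it is a deformation retraction. Hence $P\cup_fQ$ is the homotopy pushout of $P\leftarrow Z\to Q$.

**Lemma 11 (Gluing).** *Suppose $P$ and $Q$ are narrow, and $f^{-1}(I)$ is shielded in $P$ for every ideal $I$ of $Q$. Then $P\cup_fQ$ is narrow.*

*Proof.* Let $a,b\in Z$ be compatible in $P$. Apply Lemma 10(a) to the preimage of the ideal generated by $f(a)$ and $f(b)$. This gives $a\vee b\in Z$ and
$$f(a\vee b)\in\{f(a),f(b)\}.\tag{1}$$
In particular, $f(a)$ and $f(b)$ are comparable.

For (J), let $a,b\le u,v$. If $u,v\in P$, use (J) in $P$. If $u,v\in Q$, take $w=r(a)\vee r(b)$. Otherwise $a,b\in Z$ are compatible in $P$, and their join in $P$ works, by (1).

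Now suppose there is a $3$-crown.

- If all $u_i$ lie in $P$, then so does the crown. If all lie in $Q$, then applying $r$ gives a crown in $Q$.
- Suppose $u_1,u_2\in Q$ and $u_3\in P$. Then $a_1,a_2\in Z$ are compatible in $P$. By symmetry, assume $f(a_1)\le f(a_2)$. Since $f(a_2)\le u_1$, we obtain $a_1\le u_1$.
- Suppose $u_1,u_2\in P$ and $u_3\in Q$. The shielded ideal $f^{-1}(Q_{\le u_3})$ contains $a_1$ and $a_2$ but not $a_3$. Both are compatible with $a_3$, so they have an upper bound $w$ in that ideal. Replacing $u_3$ by $w$ gives a crown in $P$.

Each case is a contradiction. ∎

## C Tiled Complexes

We follow the simplex-by-simplex pattern of [5, 12, 13].

**Definition 12 (Tiles).** We define tiles $A_j$ and simplicial $j$-chains $t_j$ recursively. The tile $A_0$ is a point, and $t_0$ is that point.

Suppose tiles are given through dimension $j-1$. Let $K$ be a complex of dimension at most $j-1$, with ordered vertices. Build a poset $T(K)$ skeleton by skeleton, gluing in a copy $T(\sigma)$ of $A_{\dim\sigma}$ along $T(\partial\sigma)$ for each simplex $\sigma$. Let $t(\sigma)$ be the corresponding copy of $t_{\dim\sigma}$, and extend $t$ linearly.

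A *$j$-dimensional tile* is a poset $A_j$, together with a chain $t_j$, such that:

- **(T1)** $A_j$ is narrow and acyclic, and has length at most $j$.
- **(T2)** $A_j$ contains $B_j=T(\partial\Delta^j)$ as a shielded ideal.
- **(T3)** $t_j$ is a unit chain in $A_j$ with $\partial t_j=t(\partial\Delta^j)$.

The *carrier* $\kappa(x)$ of $x\in T(K)$ is the smallest simplex $\sigma$ with $x\in T(\sigma)$. Thus $\kappa:T(K)\to\mathfrak F(K)$ is order-preserving. In this appendix, we assume tiles exist in all dimensions needed.

**Lemma 13 (Tiled Complexes).**

*(a) Compatible elements of $T(K)$ have comparable carriers. They have a join, whose carrier is the larger of the two.*

*(b) $T(K)$ is narrow, of length at most $\dim K$.*

*(c) $T(K')$ is shielded in $T(K)$ for every subcomplex $K'$.*

*(d) Both $\kappa$ and $t$ induce homology isomorphisms, and $t$ sends unit chains to unit chains.*

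*Proof.* (a) Let $a,b\le u$, and suppose $\sigma=\kappa(u)$ is neither $\kappa(a)$ nor $\kappa(b)$. Then $a,b\in T(\partial\sigma)$. By (T2) and Lemma 10(a), they have an upper bound below $u$ with a smaller carrier. Repeating, we reach an upper bound with carrier $\kappa(a)$ or $\kappa(b)$. So the carriers are comparable, and the join in the tile of the larger carrier is a join in $T(K)$.

(b) Condition (J) follows from (a). In a $3$-crown, the carriers of the $a_i$ would form a chain. The $a_i$ and their pairwise joins would then form a crown in one tile. The length bound holds because every totally ordered subset lies in a tile.

(c) Let $\sigma=\kappa(x)\notin K'$. By (a), any elements of $T(K')$ compatible with $x$ lie in $T(\partial\sigma)$ and are compatible with $x$ in $T(\sigma)$. So they lie below some $x'\in T(\partial\sigma)$. If $x'\notin T(K')$, repeat with $x'$, whose carrier is smaller.

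(d) Tiles are acyclic, so the isomorphisms follow from Mayer–Vietoris by induction on the number of simplices. By the length bound, the top element of each simplex in $t(\sigma)$ has carrier $\sigma$. So distinct chains $t(\sigma)$ share no simplex. ∎

Let $Q$ be narrow, let $K$ be a subcomplex of $\Delta(Q)$, and let $L$ be a complex containing $K$. To *attach $T(L)$ below $Q$ along $K$* means to form $T(L)\cup_fQ$, where $f(x)=\max\kappa(x)$ for $x\in T(K)$. To *attach $T(L)^{\rm op}$ above $Q$ along $K$* means to do the same for $Q^{\rm op}$ and then reverse the order. In both cases, $f$ is homotopic to $\kappa$ followed by the inclusion of $K$ in $\Delta(Q)$.

**Lemma 14 (Cylinders).** *For either attachment:*

*(a) The result is narrow.*

*(b) A totally ordered subset meeting both parts has length at most $\ell+1$. Here $\ell$ is the length of the filter of $Q$ generated by the vertices of $K$, or of the ideal they generate when attaching above.*

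*(c) If $z$ is a unit cycle in $K$, then $z-t(z)$ bounds a unit chain, all of whose simplices meet both parts.*

*Proof.* By duality, we consider attachment below.

(a) The preimage of an ideal under $f$ has the form $T(K')$. Apply Lemmas 13 and 11.

(b) Let $x$ be the largest element of the subset in $T(L)$, and let $\sigma=\kappa(x)$. At most $|\sigma|$ of its elements lie in $T(L)$. The others lie at or above $\max\sigma$. Together with $\sigma$, they form a totally ordered subset of the filter, and they share at most one element with $\sigma$.

(c) Use the prism operator
$$h(q_0<\dots<q_n)=\sum_{i=0}^n(-1)^i\;t(q_0,\dots,q_i)*(q_i,\dots,q_n).$$
Since $t$ is an augmentation-preserving chain map, $\partial h+h\partial=\mathrm{id}-t$. A simplex in the $i$th term determines $q_0,\dots,q_i$ through its carriers, and displays $q_i,\dots,q_n$. So no simplex occurs twice in $h(z)$. ∎

## D Existence of Tiles

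**Theorem 15 (Tiles).** *Tiles exist in every dimension.*

### D.1 Dimensions One and Two

Let $A_1$ be the face poset of a path with four edges, and let $t_1$ traverse the path. Then $B_2$ is the face poset of a $12$-cycle.

For $A_2$ we use an acyclic square complex, in the manner of [12, Section 3]. Take generators $x_i$, for $i\in\mathbb Z/60$, with relators
$$x_i\,x_{i+4}\,x_{i+1}^{-1}\,x_{i+4}^{-1}\,x_{i+1}\quad(i\in\mathbb Z/60)\qquad\text{and}\qquad[x_0,x_{10}][x_{20},x_{30}][x_{40},x_{50}].$$
The $i$th pentagonal relator abelianizes to $x_i$, so the pentagons form an acyclic complex. The $12$-gon forms a closed orientable surface.

The link of the vertex has vertices $i^+$ and $i^-$, for the start and end of $x_i$. The pentagons join $i^-$ to $(i+4)^+$, $(i-3)^+$, and $(i-1)^+$. They also join vertices of equal sign whose indices differ by $3$. These edges form no triangle, since no two of $4,-3,-1$ differ by $3$.

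The $12$-gon adds a $12$-cycle, each edge of which joins distinct multiples of $10$. A pentagon edge changes the index by a nonzero amount of size at most $4$. So the whole link is simple and triangle-free.

Cut each polygon into squares by joining its center to its edge midpoints. Subdivide these squares into a fine grid. All vertex links are then simple and triangle-free. Any family of pairwise intersecting cells lies in a neighborhood modeled on a union of coordinate quadrants of a cubical grid, with one quadrant for each edge of such a link.

In this model, a nonempty intersection of two cells is a cell, which gives (J). Given a $3$-crown, replace each $a_i$ by one of its vertices outside $u_i$. These three vertices pairwise share cells. The coordinates that are nonzero at one or more of them are therefore pairwise adjacent in the link, so there are at most two such coordinates. The three vertices thus lie in one grid square. Two of them are opposite, and a cell containing those two contains the third. This contradiction shows that the face poset is narrow.

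Reverse its order, and let $c$ be the center of the $12$-gon. Then $c$ is maximal, and the elements below it form a copy of $B_2$. Delete $c$ to obtain $A_2$. It retracts onto the acyclic complex of pentagons. Lemma 10(c) gives (T2), and the punctured surface gives (T3).

**For the rest of this appendix,** let $k\ge3$ and assume tiles exist through dimension $k-1$. Write $B=B_k$.

### D.2 Telescopes

Let $S_0=B$. For $1\le i\le8$, define
$$S_i=\begin{cases}T(\Delta(S_{i-1}))^{\rm op},&\text{attached above }S_{i-1},\ \text{if } i \text{ is odd},\\ T(\Delta(S_{i-1})),&\text{attached below }S_{i-1},\ \text{if } i\text{ is even}.\end{cases}$$
Each attachment is along all of $\Delta(S_{i-1})$. We call the resulting poset the *telescope*. Its odd stages are filters and its even stages are ideals. It has length at most $k$, by Lemma 14(b).

By Lemma 13, each stage is narrow, has length $k-1$, and has the homology of $\mathbb S^{k-1}$. The unit cycles $z_0=t(\partial\Delta^k)$ and $z_i=t(z_{i-1})$ generate these homology groups. By Lemma 14(c),
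$$z_0-z_8\ \text{ bounds a unit chain in the telescope.}\tag{2}$$

The telescope deformation retracts to $S_0$. Its homology relative to $S_0\sqcup S_8$ is therefore $\mathbb Z$ in dimensions $1$ and $k$, and zero otherwise. The generator in dimension $k$ has boundary $z_0-z_8$.

### D.3 Many Bounding Spheres in a Small Poset

Write $Z=S_8$ and $z=z_8$. Let $V$ be the set of maximal elements of $Z$. Let $V_0\subseteq V$ consist of the top elements of the simplices occurring in $z$. For $y\in Z\cup\{\hat1\}$, put
$$V(y)=\{v\in V\mid y\not\le v\}.$$
Observe that $V(y\vee y')=V(y)\cup V(y')$.

Fix a large integer $d$. The following is a dual form of Danzer's power construction [4]:
$$D=\big\{(y,\varepsilon)\ \big|\ y\in Z\cup\{\hat1\},\ \ \varepsilon:V(y)\to\{0,1,\dots,d\}\big\}.$$
Here $(y,\varepsilon)\le(y',\varepsilon')$ when $y\le y'$ and $\varepsilon'$ extends $\varepsilon$.

We call the elements $(\hat1,\varepsilon)$ *caps*. The elements below a cap form a copy of $Z$, containing a copy $z^\varepsilon$ of $z$. Let $G$ be the ideal of all elements other than caps.

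The poset $D$ is narrow. Indeed, compatible elements have the join $(y\vee y',\varepsilon\cup\varepsilon')$. Three pairwise compatible elements lie at or below a single cap, as do their pairwise joins. So a $3$-crown would give one in $Z\cup\{\hat1\}$.

Call a cap *spare* if $\varepsilon$ has no zero on $V_0$. Let $U$ be $D$ without its spare caps.

**Lemma 16 (Spare Caps).**

*(a) There are at least $d^{|V|}$ spare caps, while $\Delta(G)$ has $O(d^{|V|-1})$ simplices as $d\to\infty$.*

*(b) For each spare cap, $z^\varepsilon$ bounds a unit chain in $U$.*

*(c) There is a subcomplex $K_0\subseteq\Delta(G)$ whose inclusion in $\Delta(U)$ is a homology isomorphism.*

*Proof.* (a) Every nowhere-zero $\varepsilon$ gives a spare cap. A simplex of $\Delta(G)$ is determined by a simplex of $\Delta(Z)$, with top element $y$ say, and a function on $V(y)\subsetneq V$.

(b) For $J\subseteq V_0$, obtain $\varepsilon_J$ from $\varepsilon$ by setting the coordinates in $J$ to zero. The copy of a simplex with top element $v$ does not depend on coordinate $v$. Hence
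$$\sum_{J\subseteq V_0}(-1)^{|J|}z^{\varepsilon_J}=0.$$
For $J\neq\emptyset$, the caps $(\hat1,\varepsilon_J)$ are distinct and lie in $U$. Cone each corresponding term to its cap.

(c) For each cap $(\hat1,\varepsilon)$ of $U$, choose $v\in V_0$ with $\varepsilon(v)=0$. Then choose a simplex $\sigma_\varepsilon$ of $z^\varepsilon$ whose top element is the copy of $v$.

If $\sigma_\varepsilon$ occurs in $z^{\varepsilon'}$ with $\varepsilon'\neq\varepsilon$, then $\varepsilon'$ differs from $\varepsilon$ only at $v$, and so has fewer zeros. The $\sigma_\varepsilon$ are therefore distinct. Moreover, their coefficients in these cycles form a triangular matrix with diagonal entries $\pm1$.

Remove the maximal simplices $\sigma_\varepsilon$ from $\Delta(G)$ to obtain $K_0$. Since $Z$ has the homology of $\mathbb S^{k-1}$, the group $H_*(U,G)$ is free on the caps of $U$, in dimension $k$. The group $H_*(G,K_0)$ is free on the $\sigma_\varepsilon$, in dimension $k-1$. The connecting map is the triangular matrix above. So $H_*(U,K_0)=0$. ∎

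### D.4 Cancelling the Unwanted Homology

Let $M=T(K_0)^{\rm op}$. Let $L$ be the simplicial cone over $\Delta(M)$, and let $L'$ be its $(k-1)$-skeleton. Build a poset $E$ as follows:

1. Attach $M$ above $D$ along $K_0$.
2. Attach $T(L')$ below the result along $\Delta(M)$.
3. Add a disjoint copy of $B$, with a new element $c$ above all of it.

By Lemma 14, $E$ is narrow and has length at most $k$. Every cap is still maximal, with the same elements below it.

We call the following ideals of $E$ *targets*: the ideal $T(\partial\sigma)$ for each $k$-simplex $\sigma$ of $L$, and the copy of $B$ from step 3. Each target is isomorphic to $B$.

Each simplex of $K_0$ contributes a bounded number of simplices to $\Delta(M)$. So there are $O(d^{|V|-1})$ targets, by Lemma 16(a). **We choose $d$ so large that each target can be assigned its own spare cap.**

Delete all spare caps. For each target, insert a telescope. Identify its stage $S_0$ with the target, and its stage $S_8$ with the copy of $Z$ formerly below the assigned cap. The stages $S_1,\dots,S_7$ are new for each target. Call the result $P$. All identifications are along ideals, so $P$ is a poset of length at most $k$.

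**Lemma 17 (Cancellation).** *The poset $P$ is narrow. The poset $P\setminus\{c\}$ is connected, has free $H_1$, and has $H_j=0$ for $j\ge2$. In it, the cycle $t(\partial\Delta^k)$ below $c$ bounds a unit chain.*

*Proof.* I. *Narrowness.* A failure of narrowness involves at most six elements. In each telescope, these miss one of the seven new stages, say $S_i$, with $i$ depending on the telescope. Delete that stage from each telescope. It suffices to show that the remaining induced subposet is narrow. We build it from $E$.

First attach the stages $S_1,\dots,S_{i-1}$ to each target, one at a time. Lemma 14(a) preserves narrowness.

Next consider the piece $S_{i+1}\cup\dots\cup S_7$ of a telescope. It is narrow, by the same lemma. If it is nonempty, replace the assigned cap by this piece, gluing along the map $S_8\to S_7$. Preimages of ideals are shielded in $S_8$ by Lemma 13(c). Once the cap is deleted, $S_8$ is itself shielded, by Lemma 10(c). So Lemmas 10(b) and 11 apply. The other caps remain maximal, with the same elements below them, and we may repeat for each telescope.

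Finally, delete the remaining spare caps.

II. *Homology.* Let $E'$ be $E$ without $c$ and the spare caps. It is the disjoint union of $B$ and a homotopy pushout of
$$T(L')\longleftarrow T(\Delta(M))\longrightarrow U.$$
The right-hand map is a homology isomorphism, by Lemmas 13(d) and 16(c). So the inclusion of $T(L')$ in the pushout is a homology isomorphism.

Since $L$ is a cone of dimension at most $k$, the reduced homology of $L'$ is free on the boundaries of the $k$-simplices of $L$. Thus $E'$ has two components, and its only homology in positive dimensions is $H_{k-1}$. That group is free on the cycles $z_0$ of the targets.

By Section D.2, each telescope contributes one generator in dimension $1$ and one in dimension $k$ to $H_*(P\setminus\{c\},E')$. The latter has boundary $z_0-z_8$. This is homologous to $z_0$ in $E'$, by Lemma 16(b). So the connecting map onto $H_{k-1}(E')$ is an isomorphism. The telescope at $B$ joins the two components. The long exact sequence now gives the homology assertions.

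III. *The unit chain.* For the telescope at $B$, add the chains provided by (2) and Lemma 16(b). They share no simplex. ∎

### D.5 Removing the Circles

Suppose $u$ is maximal in $P$ and $P_{<u}$ is disconnected. Replace $u$ by one maximal element for each component of $P_{<u}$. Unions of components are shielded in $P_{<u}$, so Lemmas 10 and 11 preserve narrowness. Up to homotopy, the old poset arises from the new one by attaching arcs. Simplices of positive dimension correspond bijectively.

Do this for every such $u$, and retain only the component containing $c$. The element $c$ is unaffected, since $B$ is connected. We continue to call the result $P$. It still has length at most $k$ and satisfies Lemma 17.

Let $P^-$ be the ideal of nonmaximal elements of $P$. It has length at most $k-1$. We recover $P\setminus\{c\}$ from $P^-$ by coning off connected subcomplexes. So $P^-$ is connected, and $H_1(P^-)$ maps onto the free group $H_1(P\setminus\{c\})$.

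Let $K_1$ be the $1$-skeleton of $\Delta(P^-)$. Choose loops in $K_1$ representing a basis of $H_1(P\setminus\{c\})$. Attach triangulated discs along them, obtaining a $2$-complex $L_1\supseteq K_1$. Then attach $T(L_1)^{\rm op}$ above $P$ along $K_1$.

By Lemma 14, the result is narrow and has length at most $k$. The element $c$ is still maximal, with exactly $B$ below it. Delete $c$ to obtain $A_k$.

By Lemma 13(d), $A_k$ has the homology of $P\setminus\{c\}$ with the discs attached, so it is acyclic. This gives (T1). Lemma 10(c) gives (T2), and Lemma 17 gives (T3). The induction is complete, proving Theorem 15. ∎

## E Proofs of the Realization Theorems

**Proof of Theorem 3.** By Theorem 15, $T(K)$ is defined for every $K$. It is narrow, and $\kappa$ is a homology isomorphism, by Lemma 13. Apply Lemma 8. ∎

**Lemma 18 (Attaching a Cell).** *Suppose $Q$ satisfies (J) and has no $4$-crown. Let $\alpha:\mathbb S^k\to\Delta(Q)$ be continuous, with $k\ge1$. Then some poset $Q'\simeq Q\cup_\alpha e^{k+1}$ satisfies (J) and has no $4$-crown.*

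*Proof.* Choose a triangulation $K$ of $\mathbb S^k$ and a simplicial approximation $g:K\to\Delta(Q)$ to $\alpha$. Let $Z=T(K)$, and define $f:Z\to Q$ by $f(x)=\max g(\kappa(x))$. Then $f\simeq\alpha\circ\kappa$, and $f$ satisfies (1) by Lemma 13(a).

Let $\Pi$ be the product $(Z\cup\{\hat0\})\times\{0<1\}$ without its bottom element. It contains $Z=Z\times\{0\}$ as an ideal. It is contractible, since $(x,i)\le(x,1)\ge(\hat0,1)$. Define
$$Q'=\Pi\cup_fQ.$$

I. *Homotopy type.* The poset $Q'$ models the mapping cone of $\alpha\circ\kappa$. That space is $Q\cup_\alpha C$, where $C\supseteq\mathbb S^k$ is the mapping cone of $\kappa$. The space $C$ is acyclic. Since $Z$ is connected, $\pi_1(C)$ is a quotient of the abelian group $\pi_1(\mathbb S^k)$, and so is trivial. Thus $C$ is contractible, and $Q'\simeq Q\cup_\alpha e^{k+1}$.

II. *Condition (J).* The poset $\Pi$ satisfies (J). Elements of $Z$ compatible in $\Pi$ have their join in $Z$. The argument for (J) in Lemma 11 therefore applies unchanged.

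III. *Crowns.* Suppose $Q'$ has a $4$-crown.

- If all $u_i$ lie in $Q$, applying the retraction $r$ gives a $4$-crown in $Q$.
- Suppose $u_1,u_2\in Q$ and $u_3\in\Pi$. Then $a_1,a_2$ are compatible in $Z$, so $f(a_1),f(a_2)$ are comparable. This forces $a_1\le u_1$ or $a_2\le u_2$.
- Suppose only $u_4$ lies in $Q$. Then $a_1,a_2,a_3\in Z$. They form a $3$-crown in $Z$ with the first coordinates of $u_1,u_2,u_3$.
- Suppose the crown lies in $\Pi$. At most one inequality $a_i\le u_i$ can fail in the second coordinate, since failures at $i$ and $j$ would give $a_i\not\le u_j$. Three of the indices therefore give a $3$-crown in $Z\cup\{\hat0\}$.

Each case is a contradiction. ∎

**Proof of Theorem 2.** The face poset of the $1$-skeleton of $K$ satisfies (J). It has no $4$-crown, since no element lies above three pairwise incomparable elements. Attach the remaining simplices one at a time, up to homotopy, using Lemma 18. Then apply Lemma 8. Adjoining a top and a bottom to the final poset gives the lattice of breadth at most three. ∎

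**Proof of Lemma 4.** We use the following result. It combines the graph characterization of quadric complexes [8, Proposition 1.19] with Bandelt's dismantling theorem [1]; see also [9, Section 1.1].

> Let $\Gamma$ be a finite connected bipartite graph with no induced $6$-cycle. Suppose that filling all its $4$-cycles with squares gives a simply connected complex. Then $\Gamma$ can be reduced to a connected complete bipartite graph by repeatedly deleting a vertex whose neighborhood is contained in that of another vertex.

Let $\Gamma$ be the incidence graph of $R$, with blank rows and columns discarded. An induced $6$-cycle would give an isotropic triple.

Every closed walk in $\Gamma$ is an edge loop of $\Phi_R$ together with a witnessing individual for each step. Squares allow us to change witnesses. A triangle of $\Phi_R$ has a single witness for all three edges, so it gives a contractible walk. Hence the square complex is simply connected, and the quoted result applies.

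Each deletion leaves either $\Phi_R$ or $\Psi_R$ unchanged, and so preserves their common homotopy type. At the end, the Dowker complex is a simplex. ∎

**Proof of Corollary 5.** Take the relation constructed for $K=\mathbb S^k$. No individual has every attribute, since $\Phi_R$ is not contractible. Add an individual $x$ who does. Then $x$ is uniquely identifiable and its link is $\Psi_R\simeq\mathbb S^k$. Part (a) follows from [6, Corollary 28].

Adding $x$ changes no closures. An inclusion-minimal set identifying $x$ is isotropic, so it has at most three elements. This gives (b). ∎

## F Proof of Randomized Release

We adapt the nerve argument in [6, Appendix G].

Since $\Phi_R$ is not contractible, no attribute is held by everyone and no individual holds every attribute. So $\Phi_R$ is homotopy equivalent to the open interval $(\emptyset,Y)$ in the lattice of closed attribute sets [6, Section 4].

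Call a nonempty closed set $\gamma$ *$j$-deep* if $\widetilde H_{j-2}((\emptyset,\gamma))\neq0$. The $1$-deep sets are the atoms, and $Y$ is $(k+2)$-deep.

**Claim:** If $\gamma$ is $j$-deep, with $j\ge2$, then it has $j$ proper $(j-1)$-deep subsets, not necessarily distinct, with empty intersection.

Let $I$ be the ideal of $(\emptyset,\gamma)$ generated by the $(j-1)$-deep sets. Add the other elements of the interval in increasing order. Each addition cones off a subcomplex with $\widetilde H_{j-3}=0$, so it induces a surjection on $\widetilde H_{j-2}$. Hence $\widetilde H_{j-2}(I)\ne0$.

Cover $I$ by the principal ideals of the $(j-1)$-deep sets. Nonempty intersections are again principal, so $I$ is homotopy equivalent to the nerve. If the Claim failed, that nerve would contain the full $(j-1)$-skeleton on its vertices. It would then have $\widetilde H_{j-2}=0$, a contradiction. This proves the Claim.

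Now let $\gamma_{k+2}=Y$. Given $\gamma_j$ with $j\ge2$, choose $\gamma_{j-1}$ uniformly from a list of $j$ sets provided by the Claim. Every attribute is absent from at least one of them. So
$$\Pr[y\in\gamma_i]\le\prod_{j=i+1}^{k+2}\frac{j-1}{j}=\frac{i}{k+2}.$$
Put $\gamma_0=\emptyset$, and choose $y_i\in\gamma_i\setminus\gamma_{i-1}$ for each $i\ge1$. Then $\operatorname{cl}(\{y_1,\dots,y_i\})\subseteq\gamma_i$. The sequence is therefore informative and satisfies the bound of Theorem 6. ∎
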